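# AN EXCHANGE STRATEGY WITH $m+1$ ACTIVE COLUMNS IN AN INTERIOR POINT METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tone's active-set interior point method starts from a basis and appends columns, possibly all of them. We ask how small the active set can remain if columns are exchanged instead. Consider a program with $m$ equations, $n$ variables, data length $L$ and the usual interior starting pair. For $1\le k\le\min\{\sqrt m,n-m\}$, we give a deterministic barrier method that has at most $m+k$ active columns and terminates in $O(mnL/k)$ iterations. An iteration exchanges at most one column and can be done at the cost of a dense revised simplex step.

For $k=1$, the smallest possible value, an iteration consists of pricing, a line search along an edge direction of the current basis, and a two-sided ratio test. The bound $O(mnL)$ holds for every rule of choosing among the columns that violate a fixed tolerance. With a threshold in the ratio test, only $O(nL)$ iterations change the basis. For one choice of the constants and with exact minimization over the active variables, we construct programs with $n\ge 2m$ on which the factor $mn/k$ is attained.

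**Key words:** Linear programming, interior point method, active set, basis exchange, convex simplex method.

## 1 Introduction

Tone [16] showed that Ye's potential reduction algorithm [20] keeps its iteration bound when the normal matrix is formed from an active subset of the columns. He also observed that one may start from a basis and append columns by rank-one changes, so that the factorizations of the simplex method apply. His analysis allows all $n-m$ remaining columns to be appended in each iteration.

Must the active set grow at all? In the extreme case we would hold just one basis and one entering column, as the simplex method does. When every $m$ columns are independent, no smaller set supports a feasible direction. We will show that these $m+1$ columns suffice for polynomial convergence, and we will determine what a few more columns buy in our method. Unlike Tone, we move the primal variables, and we select the leaving column by a determinant instead of by the size of its slack.

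The build-up methods [7], [8] share with [16] the possibility that every column becomes active. Vaidya's cutting plane method [17] keeps $O(m)$ constraints, and Anstreicher's version [1] keeps at most $25m$. The method of Yamnitsky and Levin [19] keeps $m+1$ inequalities, but these are combinations of the given ones.

Circuit augmentation methods [4], [5], [6] change at most $m+1$ variables at a time. However, the polynomial schemes for general programs that we know find the circuit from an auxiliary optimization problem over all the columns. Among pivoting methods, that of Kelner and Spielman [10] is polynomial, but it is randomized and works on transformed and perturbed programs. The bound of Kitahara and Mizuno [11] for Dantzig's rule contains the ratio of the largest to the smallest positive entry of the basic feasible solutions, which can be exponential. We know of no earlier polynomial bound, for general programs, for a deterministic method made only of pricing, edge steps and ratio tests.

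Our ingredients have precedents.

- Edge steps for a convex objective form Zangwill's convex simplex method [21]. Our extra columns are the superbasic variables of Murtagh and Saunders [14].
- On networks, barriers were reduced along cycles in [18] and [2], and quadratic energy was reduced along fundamental cycles in [9].
- Exchanges that increase a determinant are analyzed in [12] and [13], and they maintain a basis preconditioner in [15]. Constraints of low leverage are deleted in [17].

The new point is that a single potential pays for every iteration. If the step gains little in the barrier, then the exchange gains in volume. The volume never has to be maximized, and only the active columns of the tableau are computed.

The iterates are interior points, so we do not obtain a pivot rule for walking on vertices. Nor do we improve the running times of [3] and [22]. The gain is in the size of the active set and in the operations required.

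Section 2 defines the potential functions. Sections 3 and 4 treat the exchange and the dual estimate. The algorithm is stated in Section 5 and analyzed in Section 6. Section 7 is devoted to the case of a basis, and Section 8 gives the lower bound.

## 2 Problem and Potential Functions

We consider the pair

$$\langle P\rangle\quad \min\ c^Tx\ \text{ subject to } Ax=b,\ x\ge0,$$

$$\langle D\rangle\quad \max\ b^Ty\ \text{ subject to } s=c-A^Ty\ge0,$$

where $A\in R^{m\times n}$ has rank $m<n$. We write $J=\{1,\dots,n\}$, $A_j$ for a column of $A$, $X=\mathrm{diag}(x)$, and $e$ for a vector of ones. The number of nonzeros of $A$ is $\mathrm{nnz}(A)$.

We assume that a feasible pair with $x^0>0$ and $s^0>0$ is given. Put

$$\psi(u)=u-1-\ln u\ge0,\qquad \tau_0=\frac{(x^0)^Ts^0}{n},\qquad \phi_0=\sum_j\psi(x_j^0s_j^0/\tau_0).$$

We call the start *usual* if $\phi_0=O(nL)$ and $(x^0)^Ts^0\le2^{O(L)}$. The primal-dual potential of [16] has the initial value $\nu\sqrt n\ln((x^0)^Ts^0)+n\ln n+\phi_0$, which is assumed there to be $O(\sqrt nL)$. Such a start is usual unless its gap is already below $2^{-L}$.

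Our first potential is the *barrier function*

$$f_\tau(x)=c^Tx/\tau-\sum_j\ln x_j .$$

**Lemma 1.** *Let $s>0$ be dual feasible and let $x,x'>0$ be primal feasible. Then*

$$f_\tau(x)-f_\tau(x')=\sum_j\psi(x_js_j/\tau)-\sum_j\psi(x_j's_j/\tau). \tag{2.1}$$

*In particular, the feasible level sets of $f_\tau$ are compact, and $f_\tau$ can fall below $f_\tau(x)$ by at most $\sum_j\psi(x_js_j/\tau)$.*

*Proof.* The identity follows from $c^T(x-x')=s^T(x-x')$. The function $\psi$ is nonnegative and tends to infinity at $0$ and at $\infty$. □

A set $\beta\subseteq J$ is *spanning* if $A_\beta$ has rank $m$. For such a set, define

$$\Gamma_\beta=A_\beta X_\beta^2A_\beta^T,\qquad V(x,\beta)=\tfrac12\ln\det\Gamma_\beta-\sum_{j\in J}\ln x_j .$$

The matrix $\Gamma_\beta$ is Tone's, with $X$ in place of $S^{-1}$. We call $V$ the *volume potential*. By the Cauchy–Binet formula,

$$\exp(2V(x,\beta))=\sum_{B\subseteq\beta,\ |B|=m}(\det A_B)^2\prod_{j\in J\setminus B}x_j^{-2}. \tag{2.2}$$

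## 3 Exchange Strategy

Fix an integer $k$ with $1\le k\le\min\{m,n-m\}$. The active set will have $m+k-1$ elements between iterations, and at most $m+k$ during one.

For a spanning set $\beta$, let

$$Q_\beta=I-X_\beta A_\beta^T\Gamma_\beta^{-1}A_\beta X_\beta$$

be the orthogonal projection onto the null space of $A_\beta X_\beta$. Its diagonal entries satisfy

$$w_i=\max\{u_i^2: A_\beta X_\beta u=0,\ \|u\|\le1\},\qquad \sum_{i\in\beta}w_i=|\beta|-m. \tag{3.1}$$

For $j\notin\beta$, put $\ell_j=x_j^2A_j^T\Gamma_\beta^{-1}A_j$. The formula for the determinant after a rank-one change gives the next lemma.

**Lemma 2.** *Appending $j\notin\beta$ increases $V$ by $\frac12\ln(1+\ell_j)$. Deleting $i\in\beta$ with $w_i>0$ leaves a spanning set and changes $V$ by $\frac12\ln w_i$.*

Moving $x$ may also decrease $V$. Although $m+k$ variables move, the loss depends only on $k$ and on the gain in the barrier.

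**Lemma 3.** *Let $\beta$ be spanning with $|\beta|\le m+k$. Let $x,x^+>0$ agree outside $\beta$, and suppose that $\nabla f_\tau(x^+)^T(x-x^+)\ge0$. Put $\Delta=f_\tau(x)-f_\tau(x^+)$. Then*

$$\ln(x_j^+/x_j)\le\Delta+\sqrt{2\Delta}\qquad(j\in J), \tag{3.2}$$

$$V(x^+,\beta)\ge V(x,\beta)-(k+1)\Delta-\tfrac12 . \tag{3.3}$$

*Proof.* Let $a_j=\ln(x_j^+/x_j)$ and $D_j=\exp(-a_j)-1+a_j\ge0$. Direct calculation gives

$$\Delta=\nabla f_\tau(x^+)^T(x-x^+)+\sum_jD_j\ge\sum_jD_j .$$

For $a\ge0$ we have $\exp(-a)\ge(2-a)/(2+a)$. Hence $D_j\ge a_j^2/(2+a_j)$ when $a_j\ge0$. Solving for $a_j$ gives $a_j\le D_j+\sqrt{2D_j}$, which also holds when $a_j<0$. This proves (3.2).

Each product in (2.2) has at most $k$ factors with an index in $\beta$, and only these factors change. By the Cauchy–Schwarz inequality, any $k$ or fewer of the $a_j$ have sum at most

$$\Delta+\sqrt{2k\Delta}\le(k+1)\Delta+\tfrac12 .$$

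Applying this to every term of (2.2) gives (3.3). □

To obtain the initial active set $\beta^0$, we apply Gaussian elimination to $AX^0$ row by row, pivoting on an entry of largest absolute value in each row. Let $B$ be the set of pivot columns. We append any $k-1$ other columns to it.

**Lemma 4.** $V(x^0,J)-V(x^0,\beta^0)\le\frac m2\ln n$.

*Proof.* The elimination gives $AX^0=CU$, where $C$ is nonsingular, $|U_{ij}|\le1$, and $U_B$ is triangular with unit diagonal. By Hadamard's inequality,

$$\det\Gamma_J/\det\Gamma_B=\det(UU^T)\le n^m .$$

Appending columns to $B$ does not decrease $V$. □

## 4 Dual Variable and Direction

For a spanning set $\beta$, define

$$y=\Gamma_\beta^{-1}A_\beta X_\beta(X_\beta c_\beta-\tau e),\qquad s=c-A^Ty,\qquad p=e-Xs/\tau\in R^n. \tag{4.1}$$

Then $p_\beta=Q_\beta(e-X_\beta c_\beta/\tau)$, so $A_\beta X_\beta p_\beta=0$. If $\|p\|_\infty\le\alpha<1$, then $s>0$ and $x^Ts\le(1+\alpha)n\tau$.

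Put $\lambda(\beta)=\|p_\beta\|$. The Newton direction of $f_\tau$ in the active variables is given by $d_\beta=X_\beta p_\beta$ and $d_j=0$ for $j\notin\beta$.

**Lemma 5.** *For $j\notin\beta$, we have $\lambda(\beta\cup\{j\})\ge|p_j|/\sqrt{1+\ell_j}$.*

*Proof.* Define $u$ by $u_j=1$ and $u_\beta=-x_jX_\beta A_\beta^T\Gamma_\beta^{-1}A_j$, with all other entries zero. Then

$$AXu=0,\qquad \|u\|^2=1+\ell_j,\qquad p_\beta^Tu_\beta=0 .$$

Let $p'$ be the vector (4.1) for $\beta\cup\{j\}$. Since $p'-p$ lies in the range of $XA^T$, we have $u^Tp'=u^Tp=p_j$. The Cauchy–Schwarz inequality on $\beta\cup\{j\}$ finishes the proof. □

A feasible $x^+>0$ is an *admissible step on $\beta$* if it agrees with $x$ outside $\beta$ and, with $\lambda=\lambda(\beta)$,

$$f_\tau(x)-f_\tau(x^+)\ge\lambda-\ln(1+\lambda),\qquad \nabla f_\tau(x^+)^T(x-x^+)\ge0. \tag{4.2}$$

The next lemma is the standard estimate for a damped Newton step.

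**Lemma 6.** *If $\lambda>0$, each of the following points is admissible:*

1. *the point $x+d/(1+\|p_\beta\|_\infty)$;*
2. *the minimizer of $f_\tau$ on the line $x+td$;*
3. *the minimizer of $f_\tau$ among the feasible points that agree with $x$ outside $\beta$.*

*Proof.* The convex function $F(t)=f_\tau(x+td)$ has the derivative

$$F'(t)=-\lambda^2+\sum_{i\in\beta}\frac{tp_i^2}{1+tp_i}. \tag{4.3}$$

Thus $F'\le0$ on $[0,t_1]$, where $t_1=1/(1+\|p_\beta\|_\infty)\ge1/(1+\lambda)$. Also $-F'(t)\ge\lambda^2(1-t/(1-t\lambda))$ on $[0,1/(1+\lambda)]$. Integrating over this interval gives $F(0)-F(t_1)\ge\lambda-\ln(1+\lambda)$. So the first point is admissible.

The other two points decrease $f_\tau$ at least as much, and they satisfy the second condition of (4.2) with equality. □

## 5 Algorithm

**Algorithm E**

Fix constants $\alpha,\theta\in(0,1/2]$ and an accuracy $0<\varepsilon\le(x^0)^Ts^0$. Set $x=x^0$, $\tau=\tau_0$ and $\beta=\beta^0$. One iteration is as follows.

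> Compute $y$, $s$ and $p$ by (4.1).
>
> **If** $\|p\|_\infty\le\alpha$, take a *dual step*:
>
> - If $2n\tau\le\varepsilon$, stop and return $(x,y)$.
> - Otherwise replace $\tau$ by $(1-\theta)\tau$.
>
> **Else** take a *primal step*:
>
> - Choose any $j$ with $|p_j|>\alpha$, and let $\beta'=\beta\cup\{j\}$.
> - Replace $x$ by an admissible step on $\beta'$.
> - If $j\notin\beta$, compute the numbers $w_i$ for $\beta'$ at the new $x$. Choose $i$ with the largest $w_i$, and let $\beta=\beta'\setminus\{i\}$.

An index with $|p_j|>\alpha$ is called *eligible*, and a *pricing rule* is any way of choosing one. The leaving index may be $j$ itself.

A *phase* consists of the iterations with one value of $\tau$. The phases are numbered $0,\dots,T$, where

$$T=O(\Lambda),\qquad \Lambda=\ln\big(2(x^0)^Ts^0/\varepsilon\big).$$

Constants in $O(\cdot)$ may depend on $\alpha$ and $\theta$.

By (3.1), the largest $w_i$ is at least $k/(m+k)$. In Section 6 we use only the weaker property

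$$w_i\ge\frac{k}{4(m+k)}. \tag{5.1}$$

## 6 Convergence

Put $R=(m+k)/k$ and $M=48R/\alpha^2+k+1$.

**Lemma 7.** *Every primal step decreases $Mf_\tau(x)-V(x,\beta)$ by at least $1$.*

*Proof.* Let $\Delta$ be the decrease of $f_\tau$. Let $G$ be the total change of $V$, and put $\zeta=12R\Delta/\alpha^2$. We must show that

$$G\ge1-4\zeta-(k+1)\Delta. \tag{6.1}$$

The function $t-\ln(1+t)$ is increasing for $t\ge0$ and is at least $t^2/3$ on $[0,1/2]$.

Suppose first that $j\in\beta$. Then $\lambda(\beta')>\alpha$, so $\Delta\ge\alpha^2/3$ and $\zeta\ge4$. Hence (6.1) follows from (3.3).

Suppose next that $j\notin\beta$. Lemma 5 and (4.2) give

$$\Delta\ge\frac{\alpha^2}{3(1+\ell_j)},\qquad\text{that is,}\qquad \frac{1+\ell_j}{4R}\ge\frac1\zeta .$$

We append $j$, move $x$ and delete $i$. By Lemmas 2 and 3 and (5.1),

$$G\ge\tfrac12\ln(1+\ell_j)-(k+1)\Delta-\tfrac12-\tfrac12\ln(4R)\ge-\tfrac12\ln\zeta-\tfrac12-(k+1)\Delta .$$

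Since $\ln\zeta\le8\zeta-1-\ln8\le8\zeta-3$, we obtain (6.1). □

**Lemma 8.** *Algorithm E stops and returns a feasible pair with $x^Ts<\varepsilon$. The decreases $\Delta$ in all the primal steps have sum at most $\phi_0+nT$. The final $x$, $\beta$ and $\tau$ satisfy*

$$V(x,\beta)-V(x^0,\beta^0)\le n\ln(6\tau_0/\tau)+\tfrac m2\ln n. \tag{6.2}$$

*Proof.* During a phase, $x$ stays in a compact level set. On this set $f_\tau$ and the finitely many functions $V(\cdot,\beta)$ are bounded. By Lemma 7 the phase is finite, so the algorithm stops. At that time $s>0$ and $x^Ts\le\frac32n\tau<\varepsilon$.

By Lemma 1, phase $0$ decreases the barrier by at most $\phi_0$. Each later phase starts with a dual feasible $s$, found in the preceding dual step, for which all $x_js_j/\tau$ lie in $[1/2,3]$. Since $\psi\le1$ on this interval, the phase decreases the barrier by at most $n$.

For the final pair, the relation $(x-x^0)^T(s-s^0)=0$ gives

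$$(x^0)^Ts\le(x^0)^Ts^0+x^Ts\le\tfrac52n\tau_0 .$$

Since $s_j\ge\tau/(2x_j)$, it follows that $\sum_jx_j^0/x_j\le5n\tau_0/\tau$. By (2.2) and the concavity of the logarithm,

$$V(x,\beta)\le V(x,J)\le V(x^0,J)+\sum_j\ln(1+x_j^0/x_j)\le V(x^0,J)+n\ln(6\tau_0/\tau).$$

Lemma 4 now gives (6.2). □

We next count the work in one iteration. We maintain a basis $B\subseteq\beta$, the inverse of $A_B$, and the at most $k$ tableau columns $W=A_B^{-1}A_{\beta\setminus B}$. With $Z=X_\beta^{-1}\binom{-W}{I}$, we have $Q_\beta=Z(Z^TZ)^{-1}Z^T$. Hence $p_\beta$ and all the $w_i$ cost $O(mk^2)$ operations, and the same holds for $\beta'$.

The vector $y$ is the solution of $A_B^Ty=c_B-\tau X_B^{-1}(e-p_B)$, and pricing costs $O(\mathrm{nnz}(A)+n)$. If the leaving index is in $B$, its row of $W$ is nonzero because the remaining set is spanning. One pivot, costing $O(m^2)$, then restores a basis.

**Theorem 1.** *Let an interior feasible pair be given, and let $1\le k\le\min\{m,n-m\}$. Under every pricing rule, Algorithm E finds a feasible pair with gap less than $\varepsilon$ in*

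$$O\big((m/k+k)(\phi_0+n\Lambda)\big)$$

*iterations. With the first step of Lemma 6, an iteration takes $O(m^2+mk^2+\mathrm{nnz}(A)+n)$ arithmetic operations, apart from any extra work done by the pricing rule.*

*In particular, for a usual start, $\varepsilon=2^{-L}$ and $k\le\sqrt m$, there are $O(mnL/k)$ iterations of cost $O(m^2+\mathrm{nnz}(A)+n)$.*

*Proof.* A dual step does not change $V$. Summing Lemma 7 over the primal steps and applying Lemma 8, we see that their number is at most

$$M(\phi_0+nT)+n(\ln6+T\ln2)+\tfrac m2\ln n .$$

Here $M=O(m/k+k)$ and $m\ln n\le m\sqrt n\le n\sqrt m\le nM$. There are $T+1$ dual steps. □

**Remark 6.1.** If $n\ge m+\sqrt m$, we may take $k=\lfloor\sqrt m\rfloor$. This gives $O(n\sqrt mL)$ iterations with at most $m+\sqrt m$ active columns. The total work, including the initial elimination, is within the bound $O(n^{3.5}L)$ of [16].

## 7 The Case of a Basis

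Let $k=1$. Then $\beta$ is a basis $B$, and $p_B=0$. The null space of $A_{\beta'}$ is spanned by one vector $v$, and (3.1) gives $w_i=(v_i/x_i)^2/\|X^{-1}v\|^2$. With an exact line search, a primal step becomes the following.

1. *Pricing.* Solve $A_B^Ty=c_B-\tau X_B^{-1}e$. Choose a nonbasic $j$ with $|x_j(c_j-A_j^Ty)-\tau|>\alpha\tau$.
2. *Edge.* Let $v_j=1$ and $v_B=-A_B^{-1}A_j$, with all other entries zero.
3. *Line search.* Move $x$ to the minimizer of $f_\tau$ on the line $x+tv$.
4. *Ratio test.* Remove from $B\cup\{j\}$ an index $i$ that minimizes $x_i/|v_i|$.

Thus the leaving variable is one that vanishes at the nearer end of the feasible segment through the new point.

Tone asks how often the basis should be changed. For this we introduce the *threshold test*: keep $B$ unless the smallest ratio in step 4 is less than half the ratio $x_j/|v_j|$.

**Theorem 2.** *Let $k=1$, let the start be usual, and let $\varepsilon=2^{-L}$. Under every pricing rule, and with any admissible steps, Algorithm E ends in $O(mnL)$ iterations. With the threshold test the same bound holds, and only $O(nL)$ iterations change the basis.*

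*Proof.* The threshold test deletes an index whose $w_i$ is at least a quarter of the largest. Hence (5.1) holds, and the proof of Theorem 1 gives both iteration bounds.

With $B$ fixed, (2.2) shows that the move decreases $V(x,B)$ by exactly $a=\ln(x_j^+/x_j)$. We claim that $a\le6\Delta/\alpha$. Write $\lambda=\lambda(\beta')$.

If $\lambda>1/2$, then $\Delta\ge1/12$, and (3.2) gives $a\le6\Delta$.

Let $\lambda\le1/2$, and take $u$ and $p'$ from the proof of Lemma 5. On $\beta'$ the vector $p'$ is a multiple of $u$, and $u^Tp'=p_j$. Therefore

$$\lambda^2=\frac{p_j^2}{1+\ell_j},\qquad |p_j'|=\frac{|p_j|}{1+\ell_j}\le\frac{\lambda^2}\alpha .$$

The step has the form $x^+=x+td$ with $t>0$ and $F'(t)\le0$. By (4.3), this forces $t/(1+t\lambda)\le1$, so $t\le2$. Thus $a\le t|p_j'|\le2\lambda^2/\alpha\le6\Delta/\alpha$, as claimed.

By Lemma 2, each change of basis increases $V$ by $\frac12\ln(w_i/w_j)>\ln2$. If there are $K$ changes, Lemma 8 gives

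$$K\ln2\le\frac6\alpha(\phi_0+nT)+n\ln(6\tau_0/\tau)+\frac m2\ln n=O(nL).\qquad\square$$

**Remark 7.1.** In the variables $s$, the program $\langle D\rangle$ has standard form with $n-m$ equations. By working on the side with fewer equations, we obtain $O(m(n-m)L)$ iterations.

**Remark 7.2.** Step 4 cannot be replaced by choosing the basis from the largest variables, which is the primal counterpart of the smallest slack rule of [16]. For a small $\delta>0$, take

$$A=\begin{pmatrix}1&1&0&0\\0&\delta&1&-1\end{pmatrix},\qquad b=\binom4{2\delta},\qquad c=(0,0,1,1)^T .$$

Let $x^0=(2,2,1,1)^T$, $y^0=(-1/2,0)^T$, $\alpha=0.01$ and $\theta=0.1$. Phase $0$ ends at once.

In phase $1$, apply (2.1) with $s=(0.45,0.45,1,1)^T$. Since $2\psi(10/9)<\min\{\psi(0.8),\psi(1.2)\}$, we have $x_1,x_2>1.6$ and $x_3,x_4<1.08$ throughout the phase. The basis therefore remains $\{1,2\}$, and a step changes $x_3$ or $x_4$ by at most $4\delta$.

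Every $y$ gives $s_3+s_4=2$, so the phase cannot end before $\min\{x_3,x_4\}\le0.909$. This takes $\Omega(1/\delta)$ steps, which is exponential in the data length.

## 8 A Lower Bound

In this section $\alpha=0.01$ and $\theta=0.1$. Each primal step minimizes $f_\tau$ exactly over $\beta'$, which for $k=1$ is the exact line search. The leaving index has the largest $w_i$.

Let $r\ge300$, and let $q$ be an odd integer larger than a suitable absolute constant. Fix $g\in\{1,-1\}^q$ with $e^Tg=3$. A *block* is the program

$$\min\ \sum_{i=1}^qz_i+\frac13\sum_{l=1}^rh_l\quad\text{subject to}\quad h_l-g^Tz=0\ \ (l=1,\dots,r),\quad z\ge0,\ h_l\ge0 .$$

We write $h$ for the common value of the $h_l$. Our program is the direct sum of $2k-1$ blocks, so that

$$m=(2k-1)r,\qquad n-m=(2k-1)q .$$

We start from $z=e$, $h=3$ and $y=0$. Then $\tau_0=1$ and $\phi_0=0$, and phase $0$ ends at once. The set $\beta^0$ contains all the variables $h_l$. Both (4.1) and the minimization split into blocks.

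**Lemma 9.** *If a block has no eligible index, then $2.94\tau\le h\le3.07\tau$ and $0.97\tau\le z_i\le1.03\tau$ in that block.*

*Proof.* Let $Y$ be the sum of the dual variables of the block. All the numbers $z_i(1+g_iY)$ and $h(1/3-y_l)$ lie in $[0.99\tau,1.01\tau]$. Hence $|Y|<1$. Averaging over $l$ shows that $h(1/3-Y/r)$ lies in the same interval, and this gives the bounds on $h$.

Let $\bar z_+$ and $\bar z_-$ be the means of the $z_i$ with $g_i=1$ and $g_i=-1$. One of them lies in $[0.495\tau,1.01\tau]$, and

$$(q+3)\bar z_+-(q-3)\bar z_-=2h=O(\tau).$$

So $\bar z_+/\bar z_-=1+O(1/q)$. It follows that $(1+|Y|)/(1-|Y|)\le1.01/0.99+O(1/q)$, and hence $|Y|\le0.01+O(1/q)$. For large $q$ this gives the bounds on $z_i$. □

Consequently every phase after phase $0$ begins, in terms of its own $\tau$, with

$$3.26\tau\le h\le3.42\tau,\qquad1.07\tau\le z_i\le1.15\tau. \tag{8.1}$$

In each block, define

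$$\eta=r(1/3-\tau/h),\qquad\eta_i=g_i(\tau/z_i-1).$$

The number $\eta$ increases with $h$, and $\eta_i$ decreases with $g_iz_i$. A primal step *touches* a block if $\beta'$ contains one of its variables $z_i$.

**Lemma 10.** *The variables $h_l$ never leave the active set. In every phase after phase $0$, we have $|\eta_i|\le0.6$ throughout, and $|\eta|\le0.6$ once the block has been touched in that phase.*

*Proof.* We use induction on the steps. At the start of a phase, (8.1) gives $|\eta_i|\le0.6$.

Suppose that a step touches the block, and let $I\ne\emptyset$ index its variables $z_i$ in $\beta'$. After the $h_l$ are eliminated, the derivative of $f_\tau$ in $z_i$ is $(1+g_i\eta)/\tau-1/z_i$. Thus $\eta_i=\eta$ for all $i\in I$ after the step. It suffices to bound this common value.

*First touch.* If the value exceeds $0.6$, then for $i\in I$ we have $z_i<0.625\tau$ when $g_i=1$, and $z_i>2.5\tau$ when $g_i=-1$. By (8.1), each such $g_iz_i$ has fallen by more than $0.44\tau$. Hence $h<2.98\tau$, contrary to $\eta>0$. If the value is below $-0.6$, then each such $g_iz_i$ has risen. Hence $h>3.26\tau$, contrary to $\eta<0$.

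*Later touch.* If the value exceeds $0.6$, then $\eta$ and all $\eta_i$ with $i\in I$ have risen. So $h$ has risen while $g^Tz$ has fallen, which is impossible. A value below $-0.6$ is excluded in the same way.

It remains to examine the leaving index. In a touched block we now have $z_i\le2.5\tau$ and $h\ge2.98\tau$. In every block, each vector $u$ in (3.1) has $r$ equal entries at the variables $h_l$. So $w\le1/r$ at these variables. At a variable $z_i$ in $\beta'$, the edge direction of $z_i$ gives

$$w\ge\frac1{1+rz_i^2/h^2}>\frac1r .$$

Hence the leaving variable is one of the $z_i$. □

Between iterations, therefore, exactly $k-1$ of the $z$-variables are active. Call a block *idle* if it contains none of them.

**Theorem 3.** *Run Algorithm E on this program with the settings of this section. Suppose that the pricing rule chooses an eligible index in an idle block whenever there is one. For $k=1$, every pricing rule does so. Then each phase after phase $0$ has at least*

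$$\frac{m(n-m)}{2500\,k}$$

*primal steps. Thus, for $q\ge r\ge k$, the number of iterations is $\Theta(mn\Lambda/k)$.*

*Proof.* Consider the first moment in the phase at which no idle block has an eligible index. At least $k$ blocks are idle at that moment. At most $(k-1)/2$ blocks began the phase with two or more active $z$-variables. So at least $k/2$ blocks began with at most one and are now idle. Fix such a block.

So far, indices have entered only in idle blocks. Hence each step has changed at most one $z_i$ of our block. After the first touch, the block is optimal with respect to its active variables, so a later step changes $z_i$ only if $z_i$ is the entering variable.

Such a later step changes $z_i$ and $h=\tau/(1/3-\eta/r)$ by the same absolute amount. By Lemma 10, this amount is at most

$$\frac{1.2\,\tau}{0.33^2\,r}\le\frac{12\tau}r .$$

By (8.1) and Lemma 9, every $z_i$ of the block has fallen by at least $0.04\tau$. Apart from the variable moved in the first touch, each has therefore entered at least $r/300$ times. Summing over the blocks, we count at least $k(q-1)r/600$ steps. Since $m(n-m)\le4k^2qr$ and $q\ge25$, the first assertion follows.

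If $q\ge r\ge k$, then $n\ge2m$ and $k\le\sqrt m$. Also $T=\Theta(\Lambda)$. The upper bound is Theorem 1. □

## 9 Conclusion

An active-set interior point method need not enlarge its active set. One basis and one entering column give $O(mnL)$ iterations under every pricing rule, and $O(nL)$ changes of basis are enough. With $m+k$ columns and $k\le\sqrt m$, the iteration bound is divided by $k$, while the order of the work per iteration stays the same.

Theorem 3 shows that this analysis of Algorithm E is sharp in that range. It does not exclude faster rules for the leaving column. We have not determined whether the term $k$ in Theorem 1 is needed for $k>\sqrt m$, and we have made no numerical experiments.

## References

[1] K.M. Anstreicher, "Towards a practical volumetric cutting plane method for convex programming," *SIAM J. Optim.* 9 (1999) 190–206.

[2] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *Proc. FOCS*, 2022.

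[3] M.B. Cohen, Y.T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *J. ACM* 68 (2021).

[4] D. Dadush, S. Kober and Z.K. Koh, "On circuit diameter and straight line complexity," arXiv:2602.05699, 2026.

[5] D. Dadush, Z.K. Koh, B. Natura and L.A. Végh, "On circuit diameter bounds via circuit imbalances," *Math. Programming* 206 (2024).

[6] J.A. De Loera, R. Hemmecke and J. Lee, "On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond," *SIAM J. Optim.* 25 (2015) 2494–2511.

[7] D. den Hertog, C. Roos and T. Terlaky, "A build-up variant of the logarithmic barrier method for LP," *Oper. Res. Letters* 12 (1992) 181–186.

[8] J.A. Kaliski and Y. Ye, "A short-cut potential reduction algorithm for linear programming," *Management Science* 39 (1993) 757–776.

[9] J.A. Kelner, L. Orecchia, A. Sidford and Z.A. Zhu, "A simple, combinatorial algorithm for solving SDD systems in nearly-linear time," *Proc. STOC*, 2013.

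[10] J.A. Kelner and D.A. Spielman, "A randomized polynomial-time simplex algorithm for linear programming," *Proc. STOC*, 2006.

[11] T. Kitahara and S. Mizuno, "A bound for the number of different basic solutions generated by the simplex method," *Math. Programming* 137 (2013) 579–586.

[12] D.E. Knuth, "Semi-optimal bases for linear dependencies," *Linear and Multilinear Algebra* 17 (1985) 1–4.

[13] V. Madan, M. Singh, U. Tantipongpipat and W. Xie, "Combinatorial algorithms for optimal design," *Proc. COLT*, 2019.

[14] B.A. Murtagh and M.A. Saunders, "Large-scale linearly constrained optimization," *Math. Programming* 14 (1978) 41–72.

[15] L. Schork and J. Gondzio, "Implementation of an interior point method with basis preconditioning," *Math. Programming Computation* 12 (2020) 603–635.

[16] K. Tone, "An active-set strategy in interior point method for linear programming," Report 90-B-4, Saitama University, revised 1991; see also *Math. Programming* 59 (1993) 345–360.

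[17] P.M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Programming* 73 (1996) 291–341.

[18] C. Wallacher and U. Zimmermann, "A combinatorial interior point method for network flow problems," *Math. Programming* 56 (1992) 321–335.

[19] B. Yamnitsky and L.A. Levin, "An old linear programming algorithm runs in polynomial time," *Proc. FOCS*, 1982.

[20] Y. Ye, "An $O(n^3L)$ potential reduction algorithm for linear programming," *Math. Programming* 50 (1991) 239–258.

[21] W.I. Zangwill, "The convex simplex method," *Management Science* 14 (1967) 221–238.

[22] "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403, 2026.
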